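# Misspecified Linear Bandits with Optimal Error Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear bandits whose mean rewards are only within $\varepsilon$ of a linear function of $d$ features. Standard algorithms lose order $\sqrt d\,\varepsilon$ per round, and a much smaller loss is known to require exponentially many samples. We characterize the trade-off between loss and samples. Let $N(d,\rho)$ be the largest order of a matrix of rank at most $d$ with unit diagonal and off-diagonal entries at most $1/\rho$ in absolute value. We show that $N(d,\rho)$ is the sample cost of a loss of $(1+\rho)\varepsilon$, up to polynomial factors and an arbitrarily small relative change in $\rho$. Our algorithm rests on (i) appending a reward forecast to the features and (ii) a decoupling inequality that ignores disagreements below the misspecification level. It achieves regret $(1+\rho)\varepsilon T+\tilde O(\rho\sqrt{dN(d+1,\rho)T})$ for adversarial action sets and unknown $\varepsilon$. We also obtain the optimal frontier between well-specified and misspecified regret. The known estimates of $\log N$ differ by a factor of $\log\rho$. We do not close this classical gap, but show that closing it for bandits is the same problem.

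## 1. Introduction

We consider a learner who models rewards linearly although the model is wrong by up to $\varepsilon$ on every arm. This happens, for example, when a recommender describes items by embeddings that omit some relevant attributes. If the learner's loss per round is $\tau\varepsilon$ plus a statistical term, we call $\tau$ its *amplification*.

Two facts about amplification are well known. A factor $O(\sqrt d)$ is achievable with polynomially many samples, and a factor $\tau$ requires $\exp(\Omega(d/\tau^2))$ samples (Du et al., 2020; Van Roy & Dong, 2019; Lattimore et al., 2020). These facts leave open the best amplification for a given budget. In particular, the lower bound hides one good arm among many arms that look alike, and it was unclear whether other instances are much harder.

We show that they are not. The proof has two ingredients. For (i), we append a forecast of each arm's reward to its features. The errors of all linear hypotheses relative to this forecast then form a matrix of rank at most $d+1$, however nonlinear the forecast is. For (ii), we show that if many optimistic hypotheses fail to refute one another, this matrix contains a large perturbed identity matrix. Such a matrix is exactly what the lower bound needs.

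We make four contributions.

- We prove a decoupling inequality for misspecified linear models at every amplification $1+\rho>2$ (Theorem 2).
- We give an algorithm, Interval Thompson Sampling (`ITS`), with one parameter $B\ge d\sqrt T$. Its regret is $\tilde O(B)$ when the model is correct. Simultaneously for all $\varepsilon$ and $\rho$, it is $(1+\rho)\varepsilon T+\tilde O(B+d\rho^2N(d+1,\rho)T/B)$ (Theorem 3).
- We prove a lower bound that matches the leading constant $1+\rho$, and matches the remaining term up to polynomial factors (Theorem 1).
- We show that $N(d,\rho)$ also determines the noise-free query complexity (Theorem 4) and the cost of planning with misspecified action values (Theorem 5).

## 2. Related Works

Our results connect to (i) misspecified bandits, (ii) approximation in convex geometry, and (iii) posterior sampling.

First, misspecified linear bandits were studied by Ghosh et al. (2017). Lattimore et al. (2020) obtain amplification $\tilde O(\sqrt d)$ for fixed arms. Foster et al. (2020) obtain regret $\tilde O(d\sqrt T+\varepsilon\sqrt d\,T)$ efficiently, for changing arms and unknown average misspecification. Smaller amplification is known with few arms (Foster & Rakhlin, 2020), sparsity (Dong & Yang, 2023), coverage (Amortila et al., 2024), and Matérn kernels (Maran & Szepesvári, 2026). In contrast, we allow arbitrary features and treat every level of amplification.

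Second, the closest upper bound comes from geometry. For $2\le\rho\le\sqrt d$, Barvinok (2014) finds $\exp(O(d\rho^{-2}\log\rho))$ points of any compact set on which every linear function attains a $1/\rho$ fraction of its maximum modulus. Querying these points already gives amplification $O(\rho)$ for fixed arms. Alon (2009) proves a bound of the same order for $N(d,\rho)$. We therefore do not claim this explicit exponent as new. What is new is the two-sided reduction to $N(d,\rho)$ with the exact constant, and the regret frontier for changing arms and unknown $\varepsilon$.

Third, we use several existing techniques. Decoupling and the optimistic bonus come from Russo & Van Roy (2016) and Zhang (2022), and unequal learning rates from Bubeck et al. (2017). Amortila et al. (2024) also discard disagreements below the misspecification level. Kim et al. (2025) make the unexplained reward linear by appending a basis of the orthogonal complement to the features; we append a single coordinate. The quantity $N$ is a linear analogue of the star number of Hanneke & Yang (2015). Our lower bound combines the instance of Lattimore et al. (2020) with the argument of Lattimore (2015).

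## 3. Preliminaries

### 3.1 Notation

We write $(z)_+=\max\{z,0\}$, and $\mathbb I(\cdot)$ for an indicator. The letter $C$ is a universal constant that may change between lines, and $\tilde O$ hides powers of $\log(dT)$. Throughout, $d,T\ge2$.

### 3.2 Problem Formulation

In round $t=1,\dots,T$, the environment chooses a finite arm set $\mathcal A_t$, features $x_{t,a}\in[-1,1]^d$ and means $\mu_{t,a}\in[-1,1]$. These choices may depend on the past. The learner sees the arms and features, plays $a_t$, and observes a reward $y_t\in[-1,1]$ with conditional mean $\mu_{t,a_t}$.

**Assumption 1 (Misspecification).** There are fixed $\theta_\star\in[-1,1]^d$ and $\varepsilon\in[0,1]$ such that $|\mu_{t,a}-\langle x_{t,a},\theta_\star\rangle|\le\varepsilon$ for all $t$ and $a$.

This normalization includes the usual Euclidean unit balls. An instance is *well specified* if $\varepsilon=0$. Regret is measured against the true best arm:

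$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a}\mu_{t,a}-\mu_{t,a_t}\Big).$$

**Definition 1 (Stars).** A *$\rho$-star* is a real square matrix $M$, not necessarily symmetric, with $M_{ii}=1$ and $|M_{ij}|\le1/\rho$ for $i\ne j$. Let $N(d,\rho)$ be the largest order of a $\rho$-star of rank at most $d$.

The function $N(d,\rho)$ is nonincreasing in $\rho$, is at least $d$, and is infinite for $\rho\le1$. The following estimates are classical, and we include proofs in Appendix B.

**Proposition 1 (Size of stars).** Let $\rho>1$.

- (a) $(1-\rho^{-2})^{-(d-1)/2}\le N(d,\rho)\le\big(1+\tfrac{2\rho}{\rho-1}\big)^d$.
- (b) If $\rho\ge4$, then $N(d,\rho)\le\rho^{2\lceil16d/\rho^2\rceil}$.
- (c) If $d\ge8$, then $N(d,\rho)\ge(d/4)^{\sqrt d/(2\rho)}$.

Stars give hard instances. For $\rho\ge1$, Lemma 1 writes a $\rho$-star as $M_{ij}=\langle\theta_i,x_j\rangle$ with all coordinates in $[-1,1]$. For every $\Delta>0$,

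$$\Big|\Delta\,\mathbb I(j=i)-\Big\langle x_j,\frac{\rho\Delta}{1+\rho}\theta_i\Big\rangle\Big|\le\frac{\Delta}{1+\rho}.\tag{1}$$

Thus misspecification $\varepsilon$ can hide a reward of $(1+\rho)\varepsilon$ at any one arm. We state the resulting lower bound before describing our method.

**Theorem 1 (Regret lower bound).** Let $\rho\ge1$, $\varepsilon\in(0,1]$ and $\delta\in(0,1/4)$. Let $N$ be an integer with $1/\delta\le N\le N(d-1,\rho)$. Suppose an algorithm has regret at most $B$ on every well-specified instance. Then on some instance with fixed arms that satisfies Assumption 1,

$$\mathrm{Reg}(T)\ge(1-3\delta)\min\Big\{(1+\rho)\varepsilon T,\ \frac{\delta^3NT}{B},\ \frac T2\Big\}.$$

*Sketch of proof.* Add to the star a safe arm with a small positive reward. When nothing is hidden, the instance is well specified, so the algorithm can rarely afford to leave the safe arm. Some arm is then played too rarely to reveal a hidden reward. The full proof is in Appendix A.1.

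## 4. Decoupling under Misspecification

### 4.1 Feature Augmentation with a Reward Forecast

Fix a round and omit its index. A hypothesis $h$ has a parameter $\theta_h$ and a radius $r_h\ge0$. It asserts that the mean of each arm $a$ lies in

$$I_{h,a}=\big[\langle x_a,\theta_h\rangle-r_h,\ \langle x_a,\theta_h\rangle+r_h\big],$$

and it recommends an arm $a_h\in\arg\max_a\langle x_a,\theta_h\rangle$.

Let $(c_a)$ be any forecast of the rewards. For two hypotheses $h$ and $k$, define

$$M_{hk}=\langle x_{a_k},\theta_h\rangle-c_{a_k}=\big\langle(x_{a_k},c_{a_k}),\,(\theta_h,-1)\big\rangle.\tag{2}$$

The second expression shows that $M$ has rank at most $d+1$. The diagonal entry $M_{hh}$ is the improvement over the forecast that $h$ promises. The quantity $(|M_{hk}|-r_h)_+=\mathrm{dist}(c_{a_k},I_{h,a_k})$ measures how much $h$ disagrees with the forecast at the arm recommended by $k$.

### 4.2 A Decoupling Inequality

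The next theorem shows that promises larger than $\rho r_h$ force disagreement.

**Theorem 2 (Decoupling).** Let $M$ be a square matrix of rank at most $D$, let $r_h,w_h\ge0$, and let $\rho>1$. Define

$$Z_h=(M_{hh}-\rho r_h)_+,\qquad g_{hk}=(|M_{hk}|-r_h)_+,\qquad p(s)=\sum_hw_h\,\mathbb I(Z_h>s).$$

Then

$$\int_0^\infty s\,p(s)^2\,ds\le\Gamma\sum_{h,k}w_hw_k\,g_{hk}^2\tag{3}$$

holds with $\Gamma=\rho^2N(D,\rho)$. If $\rho=2\sqrt D$, it also holds with $\Gamma=2D$.

The usual decoupling argument compares the trace of a matrix with its Frobenius norm, which produces the factor $\sqrt d$. For smaller $\rho$ we use Turán's theorem instead. The radii may differ between hypotheses, and this lets the algorithm adapt to unknown $\varepsilon$. The proof is in Appendix A.2.

## 5. Proposed Algorithm and Regret Analysis

### 5.1 Interval Thompson Sampling (`ITS`) Algorithm

Fix $B\in[d\sqrt T,T]$. The algorithm uses several *levels* $j$, each with a ratio $\rho_j$ and a constant $\Gamma_j$ for which (3) holds with $D=d+1$.

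- Level $0$ has $\rho_0=2\sqrt{d+1}$ and $\Gamma_0=2(d+1)$.
- For $1\le j\le\lceil\log_2T\rceil$, set $\Gamma_j=2^j$. Let $\rho_j>1$ be the smallest multiple of $1/T$ with $\rho_j^2N(d+1,\rho_j)\le2^j$. Omit the level if there is none.

Level $j$ has learning rate $\lambda_j=B/(\Gamma_jT)\le1/2$.

Let $\zeta=(dT)^{-2}$. The set $\mathcal H$ consists of all triples $h=(\theta,r,j)$ with $\theta\in[-1,1]^d\cap\zeta\mathbb Z^d$, $r\in[0,2]\cap\zeta\mathbb Z$, and $j$ a level. We write $\rho_h$ and $\lambda_h$ for the values at the level of $h$.

**Algorithm 1 (`ITS`).** Set $\eta=1/64$ and $v_h=\lambda_h/|\mathcal H|$. In each round:

1. Observe the features. Permanently delete each $h$ for which some $I_{h,a}$ is disjoint from $[-1,1]$.
2. Set $w_h=v_h\exp(\lambda_hz)$, where $z\in\mathbb R$ is chosen so that $\sum_hw_h=1$.
3. For each arm, compute
$$c_a\in\arg\min_{c\in[-1,1]}\Big\{c+\eta\sum_h\frac{w_h}{\lambda_h}\,\mathrm{dist}(c,I_{h,a})^2\Big\},$$
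and let $f_{h,a}$ be the point of $I_{h,a}$ closest to $c_a$.
4. Set $b_h=\max\{-1,\ \langle x_{a_h},\theta_h\rangle-\rho_hr_h\}$.
5. Draw $h_t\sim w$, play $a_t=a_{h_t}$, and observe $y_t$.
6. Set $v_h=w_h\exp(u_h)$, where
$$u_h=\lambda_hb_h-\eta\big[(f_{h,a_t}-y_t)^2-(c_{a_t}-y_t)^2\big].$$

A hypothesis earns a bonus for promising a high reward, reduced by $\rho_h$ times its radius. A correct hypothesis has nonpositive expected loss in Step 6, because projecting the forecast onto a correct interval can only improve it. The linear term in Step 3 lowers the forecast, which is what gives the exact constant $1+\rho$.

### 5.2 Regret Analysis

**Theorem 3 (Regret bound for `ITS`).** Let $\Lambda=\log^2(dT)$. Under Assumption 1, `ITS` satisfies, simultaneously for all $\rho>1$,

$$\mathrm{Reg}(T)\le C\Lambda B+\min\Big\{(1+2\sqrt{d+1})\,\varepsilon T,\ \ (1+\rho)\varepsilon T+C\Lambda\,\frac{d\rho^2N(d+1,\rho)\,T}{B}\Big\}.$$

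For $B>T$ the bound holds trivially for any algorithm. The proof is in Appendix A.3.

The bound matches Theorem 1. To see this, take $N=N(d-1,\rho)$ with $1/\delta\le N\le B$, and choose $\varepsilon$ so that $(1+\rho)\varepsilon=\delta^3N/B$. For an algorithm with well-specified regret $B$, any guarantee with amplification $(1-4\delta)(1+\rho)$ must then have an additive term of at least $\delta^4NT/B$. The difference between dimensions $d-1$ and $d+1$ costs only a polynomial factor, since Lemma 3 gives

$$N(d+1,\rho)\le(8\rho/\delta)^2\,N\big(d-1,(1-2\delta)\rho\big).$$

**Corollary 1 (Minimax regret).** Let $R^\star$ be the minimax regret under Assumption 1. For $\rho>1$ and $\delta\in(0,1/4)$ with $N(d-1,\rho)\ge1/\delta$,

$$R^\star\ge(1-3\delta)\min\Big\{(1+\rho)\varepsilon T,\ \sqrt{\delta^3N(d-1,\rho)T},\ T/2\Big\},$$

$$R^\star\le(1+\rho)\varepsilon T+C\Lambda\rho\sqrt{dN(d+1,\rho)T}.$$

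The lower bound holds even if $\varepsilon$ is known, and the upper bound does not use $\varepsilon$.

*Proof.* For the first bound, apply Theorem 1 with $B$ equal to the algorithm's worst-case regret. For the second, apply Theorem 3 with $B=\rho\sqrt{dN(d+1,\rho)T}$. ∎

The choice $B=d\sqrt T$ gives one algorithm with the usual guarantee $\tilde O(d\sqrt T)+O(\varepsilon\sqrt d\,T)$. By Proposition 1(b) with $\rho=4\sqrt{(d+1)/k}$, the same algorithm also satisfies

$$\mathrm{Reg}(T)\le5\sqrt{\frac{d+1}{k}}\;\varepsilon T+\tilde O\Big(\Big(\frac{16(d+1)}{k}\Big)^{k+1}\sqrt T\Big)\qquad\text{for every }k=1,\dots,d.$$

For fixed $d$, its average regret is at most $2\varepsilon+o(1)$ as $T\to\infty$. Theorem 1 with $\rho=1$ shows that the constant $2$ cannot be improved.

## 6. Query Complexity and Planning

### 6.1 Noise-Free Queries

In the model of Lattimore et al. (2020), a finite set of arms has arbitrary known features in $\mathbb R^d$. The rewards $\mu_a\in\mathbb R$ are within a known $\varepsilon>0$ of a linear function, and a query reveals one reward exactly. Let $Q(d,\tau)$ be the least worst-case expected number of queries needed to always return a $\tau\varepsilon$-optimal arm.

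**Theorem 4 (Query complexity).** For all $\rho>1$ and $\delta\in(0,1)$,

$$\frac{N(d,(1+\delta)\rho)-1}{2}\ \le\ Q(d,1+\rho)\ \le\ \frac{Cd\rho}{\delta}\log\Big(\frac{2d}{\delta}\Big)\,N\big(d,(1-\delta)\rho\big).$$

Table 1 combines this theorem with Proposition 1. Its first row follows from (1) with $\rho=1$.

*Table 1. Query complexity for large $d$.*

| Amplification | $\log Q(d,\tau)$ |
|---|---|
| $\tau<2$ | $\infty$ |
| $2<\tau\le5$ | $\Theta\big(d\log\frac{\tau}{\tau-2}\big)$ |
| $5\le\tau\le\sqrt d$ | $\Omega\big(\frac d{\tau^2}+\frac{\sqrt d}{\tau}\log d\big)$ and $O\big(\frac d{\tau^2}\log\tau\big)$ |
| $\tau=\Theta(\sqrt d)$ | $\Theta(\log d)$ |

By Theorem 4, the gap in the third row is the gap in the known estimates of $N$. Removing the logarithm from the upper bound for large fixed $\tau$ would also answer a question in coding theory. A binary code of length $d$ with all relative distances in $[\frac{1-\beta}2,\frac{1+\beta}2]$ gives a $(1/\beta)$-star. Such codes would then have rate $O(\beta^2)$, whereas the best order we know of is $O(\beta^2\log(1/\beta))$ (McEliece et al., 1977; Alon, 2009).

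### 6.2 Planning with a Generative Model

Consider a finite discounted Markov decision process with $A$ actions, rewards in $[0,1]$, and $H=1/(1-\gamma)$. Suppose the action-value function of every stationary policy is uniformly within a known $\varepsilon$ of a linear function of known features in $\mathbb R^d$. Weisz et al. (2022) obtain suboptimality $\tilde O(\sqrt d\,\varepsilon H)$ with polynomially many simulator calls, and prove an exponential lower bound for much smaller suboptimality.

**Theorem 5 (Planning).** Let $\rho\ge2$ and $0<\varepsilon\le1/(1+\rho)$. There is a planner that makes $N(d,\rho)\cdot\mathrm{poly}(d,H,1/\varepsilon,\log A)$ calls and returns a policy with expected suboptimality at most $20\rho\varepsilon H$ at every state. Any planner that makes at most $N(d-1,\rho)/2-1$ calls has expected suboptimality at least $(1+\rho)\varepsilon H/2$ on some instance.

## 7. Conclusion

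We showed that perturbed identity matrices are the only obstruction to small amplification in misspecified linear bandits, up to polynomial factors. Their size determines the query complexity, the minimax regret trade-off, and the price of remaining optimal when the model is correct.

Two limitations remain. The value of $\log N(d,\rho)$ is known only up to a factor of $\log\rho$. In addition, `ITS` maintains exponentially many weights, so our results concern samples and not running time.

## References

- Alon, N. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 2009.
- Amortila, P., Cao, T., and Krishnamurthy, A. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.
- Barvinok, A. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014.
- Bubeck, S., Devanur, N., Huang, Z., and Niazadeh, R. Online auctions and multi-scale online learning. *EC*, 2017.
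- Dong, J. and Yang, L. Does sparsity help in learning misspecified linear bandits? *ICML*, 2023.
- Du, S., Kakade, S., Wang, R., and Yang, L. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- Even-Dar, E., Kakade, S., and Mansour, Y. Online Markov decision processes. *Mathematics of Operations Research*, 2009.
- Foster, D., Gentile, C., Mohri, M., and Zimmert, J. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.
- Foster, D. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- Ghosh, A., Ray Chowdhury, S., and Gopalan, A. Misspecified linear bandits. *AAAI*, 2017.
- Hanneke, S. and Yang, L. Minimax analysis of active learning. *JMLR*, 2015.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Kim, W., Park, S., Iyengar, G., Zeevi, A., and Oh, M. Linear bandits with partially observable features. *ICML*, 2025.
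- Lattimore, T. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- Maran, D. and Szepesvári, C. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.
- McEliece, R., Rodemich, E., Rumsey, H., and Welch, L. New upper bounds on the rate of a code via the Delsarte–MacWilliams inequalities. *IEEE Transactions on Information Theory*, 1977.
- Motzkin, T. and Straus, E. Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics*, 1965.
- Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- Van Roy, B. and Dong, S. Comments on the Du–Kakade–Wang–Yang lower bounds. arXiv:1911.07910, 2019.
- Weil, A. On some exponential sums. *PNAS*, 1948.
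- Weisz, G., György, A., Kozuno, T., and Szepesvári, C. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*, 2022.
- Zhang, T. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

## A. Missing Proofs

### A.1 Proof of Theorem 1

Set $\Delta=\min\{(1+\rho)\varepsilon,\ \delta^3N/B,\ 1/2\}$. Factor a $\rho$-star of order $N$ in dimension $d-1$ by Lemma 1. Arm $j\in\{1,\dots,N\}$ has features $(x_j,0)$, and arm $0$ has features $(0,\dots,0,1)$. Rewards take values in $\{-1,1\}$.

In instance $0$, arm $0$ has mean $\delta\Delta$ and every other arm has mean zero. This instance is well specified. Instance $i$ differs only in that arm $i$ has mean $\Delta$. By (1), it satisfies Assumption 1 with parameter $(\frac{\rho\Delta}{1+\rho}\theta_i,\ \delta\Delta)$.

Let $T_i$ be the number of plays of arm $i$. The regret bound on instance $0$ gives $\delta\Delta\sum_{i\ge1}\mathbb E_0T_i\le B$. Hence some $i\ge1$ has

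$$\mathbb E_0T_i\le\min\Big\{\frac TN,\ \frac{B}{N\delta\Delta}\Big\}.$$

By the chain rule for relative entropy and $\Delta\le1/2$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=-\tfrac12\log(1-\Delta^2)\,\mathbb E_0T_i\le\Delta^2\,\mathbb E_0T_i\le\frac{\Delta B}{N\delta}\le\delta^2.$$

Pinsker's inequality gives $\mathbb E_iT_i\le T/N+\delta T\le2\delta T$. In instance $i$, every other arm has gap at least $(1-\delta)\Delta$. The regret is therefore at least $(1-\delta)(1-2\delta)\Delta T\ge(1-3\delta)\Delta T$. ∎

### A.2 Proof of Theorem 2

Fix $s>0$ and let $J_s=\{h:M_{hh}>\rho r_h+s\}$, which has total weight $p(s)$. On $J_s$, write $h\to k$ if $g_{hk}>s/\rho$. This relation is reflexive, because $g_{hh}>s$.

Consider a subset of $J_s$ in which no element points to a different element. For distinct $h,k$ in this subset,

$$|M_{hk}|\le r_h+s/\rho<M_{hh}/\rho.$$

Dividing row $h$ by $M_{hh}$ turns the corresponding submatrix into a $\rho$-star. The subset thus has at most $N(D,\rho)$ elements, and Lemma 2 gives

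$$p(s)^2\le2N(D,\rho)\sum_{h,k}w_hw_k\,\mathbb I(\rho g_{hk}>s).$$

Multiplying by $s$ and integrating proves (3) with $\Gamma=\rho^2N(D,\rho)$.

Now let $\rho=2\sqrt D$. On $J_s$, define $U_{hk}=\sqrt{w_hw_k}\,M_{hk}/M_{hh}$. This matrix has trace $p(s)$ and rank at most $D$, so $p(s)^2\le D\|U\|_F^2$. Using $|M_{hk}|\le r_h+g_{hk}$ and $r_h\le M_{hh}/\rho$,

$$p(s)^2\le D\sum_{h,k\in J_s}w_hw_k\Big(\frac2{\rho^2}+\frac{2g_{hk}^2}{M_{hh}^2}\Big)\le\frac{p(s)^2}2+2D\sum_{h:\,M_{hh}>s}\ \sum_kw_hw_k\frac{g_{hk}^2}{M_{hh}^2}.$$

Rearranging, multiplying by $s$ and integrating proves (3) with $\Gamma=2D$. ∎

### A.3 Proof of Theorem 3

**The comparator.** Fix a level $j$. Let $h_\star$ be a hypothesis at this level whose parameter is within $\zeta$ of $\theta_\star$ in each coordinate, and whose radius lies in $[\varepsilon+d\zeta,\ \varepsilon+(d+1)\zeta]$. Its intervals always contain the true means, so it is never deleted. Since $\rho_j\le dT$, in every round

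$$b_{h_\star}\ge\max_a\mu_a-(1+\rho_j)r_{h_\star}\ge\max_a\mu_a-(1+\rho_j)\varepsilon-4/T.\tag{4}$$

**The potential.** For positive weights on the surviving hypotheses, let

$$\Psi(v)=\sum_h\frac{v_h}{\lambda_h}-\frac{\log v_{h_\star}}{\lambda_j}.$$

We have $\Psi\ge0$ because $x\ge\log x$. Initially, $\Psi=1+\lambda_j^{-1}\log(|\mathcal H|/\lambda_j)$.

Step 1 cannot increase $\Psi$. The map $z\mapsto\Psi((v_he^{\lambda_hz})_h)$ is convex, with derivative $\sum_hv_he^{\lambda_hz}-1$. Step 2 chooses its minimizer, so it cannot increase $\Psi$ either. Step 6 changes $\Psi$ by

$$\Delta\Psi=\sum_h\frac{w_h}{\lambda_h}(e^{u_h}-1)-\frac{u_{h_\star}}{\lambda_j}.\tag{5}$$

**One round.** Every surviving interval meets $[-1,1]$, and $\rho_h>1$. Hence $f_{h,a}$ and $b_h$ lie in $[-1,1]$. Define

$$\xi_{h,a}=f_{h,a}-c_a,\qquad S_a=\sum_h\frac{w_h}{\lambda_h}\xi_{h,a}^2.$$

With $a=a_t$ and $y=y_t$, the bracket in Step 6 equals

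$$\xi_{h,a}^2-2\xi_{h,a}(y-c_a)=\xi_{h,a}(f_{h,a}+c_a-2y).$$

Its absolute value is at most $4$ and at most $4|\xi_{h,a}|$. In particular $|u_h|\le1$, so $e^{u_h}-1\le u_h+u_h^2$.

Since $y\in[-1,1]$, first-order optimality in Step 3 gives

$$\Big(1-2\eta\sum_h\frac{w_h}{\lambda_h}\xi_{h,a}\Big)(y-c_a)\ge0.$$

Therefore

$$\sum_h\frac{w_h}{\lambda_h}u_h\le\sum_hw_hb_h-\eta S_a+y-c_a.$$

Moreover, $u_h^2\le2\lambda_h^2+32\eta^2\xi_{h,a}^2$ and $32\eta^2=\eta/2$, so

$$\sum_h\frac{w_h}{\lambda_h}u_h^2\le2\max_i\lambda_i+\frac\eta2S_a.$$

For $h_\star$, the bracket in Step 6 has conditional mean $(f_{h_\star,a}-\mu_a)^2-(c_a-\mu_a)^2$. This is nonpositive because $\mu_a\in I_{h_\star,a}$.

Let $\mathbb E_t$ condition on the past and on the environment's current choices. Substituting these bounds into (5) gives

$$\mathbb E_t[\Delta\Psi]\le\mathbb E_t[\mu_{a_t}]-b_{h_\star}+\sum_hw_h(b_h-c_{a_h})-\frac\eta2\,\mathbb E_t[S_{a_t}]+2\max_i\lambda_i.\tag{6}$$

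**Decoupling.** For each level $i$, apply Theorem 2 to the matrix (2) restricted to the hypotheses at that level. Here $g_{hk}=|\xi_{h,a_k}|$. Write $p_i$ for the function $p$ at level $i$, and $G_i$ for the double sum in (3). Discarding pairs from different levels gives

$$\mathbb E_t[S_{a_t}]\ge\sum_iG_i/\lambda_i.$$

Since $c_{a_h}\ge-1$, we have $b_h-c_{a_h}\le Z_h\le2$. Let $L=\log(2T)$. By Cauchy–Schwarz, (3), and the AM–GM inequality,

$$\sum_hw_hZ_h\le\frac1T+\sum_i\int_{1/T}^2p_i(s)\,ds\le\frac1T+\sum_i\sqrt{L\Gamma_iG_i}\le\frac1T+\sum_i\Big(\frac{\eta G_i}{2\lambda_i}+32L\lambda_i\Gamma_i\Big).$$

The terms in $G_i$ cancel in (6), which leaves

$$b_{h_\star}-\mathbb E_t[\mu_{a_t}]\le-\mathbb E_t[\Delta\Psi]+\frac1T+34L\sum_i\lambda_i\Gamma_i.$$

**Summation.** Sum over rounds, and use (4) and $\Psi\ge0$:

$$\mathrm{Reg}(T)\le(1+\rho_j)\varepsilon T+\frac1{\lambda_j}\log\frac{|\mathcal H|}{\lambda_j}+34LT\sum_i\lambda_i\Gamma_i+6.$$

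There are $O(\log T)$ levels, each with $T\lambda_i\Gamma_i=B$, and $\log(|\mathcal H|/\lambda_j)=O(d\log(dT))$. Hence, for every level $j$,

$$\mathrm{Reg}(T)\le(1+\rho_j)\varepsilon T+C\Lambda\Big(B+\frac{d\,\Gamma_jT}{B}\Big).\tag{7}$$

Level $0$ gives the first bound of the theorem, because $d^2T/B\le B$.

For the second bound, write $N=N(d+1,\rho)$. If $4\rho^2N>T$, then $\rho^2NT/B\ge T/4$, and the bound follows from $\mathrm{Reg}(T)\le2T$. Otherwise, take the smallest $j$ with $2^j\ge4\rho^2N$. Rounding $\rho$ up to a multiple of $1/T$ at most doubles it and does not increase $N$. So level $j$ exists, with $\rho_j\le\rho+1/T$ and $\Gamma_j\le8\rho^2N$. Applying (7) finishes the proof. ∎

### A.4 Proof of Theorem 4

**Lower bound.** Let $\rho'=(1+\delta)\rho$ and $N=N(d,\rho')$. By (1), we may hide a reward $(1+\rho')\varepsilon$ at a uniformly random one of $N$ arms and give the others reward zero. Only the hidden arm is a valid answer. The algorithm must find it or exclude all other arms, which takes at least $(N-1)/2$ queries in expectation.

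**Upper bound.** We may assume $(1-\delta)\rho>1$, since otherwise the bound is infinite. Set $\rho'=(1-\delta/2)\rho$ and $r=(1+\delta/4)\varepsilon$. Then $(1+\rho')r\le(1+\rho)\varepsilon$.

Query the at most $d$ basis arms given by Lemma 1, and use them as coordinates. All features now have coordinates in $[-1,1]$, and the parameter lies in a known cube of side $2\varepsilon$. A grid $\Theta$ of at most $\lceil4d/\delta\rceil^d$ points in this cube contains a point $\bar\theta$ with $|\langle x_a,\bar\theta\rangle-\mu_a|\le r$ for all $a$.

For $\theta\in\Theta$, let $m_\theta=\max_a\langle x_a,\theta\rangle$, attained at $a_\theta$. Repeatedly draw a surviving $\theta$ uniformly, query $a=a_\theta$, and delete every $\theta'$ such that

$$|\langle x_a,\theta'\rangle-\mu_a|>r\qquad\text{or}\qquad m_{\theta'}\le\mu_a+\rho'r.$$

When nothing survives, return the best queried arm.

The point $\bar\theta$ can be deleted only by the second rule. At that moment, $\max_{a'}\mu_{a'}\le m_{\bar\theta}+r\le\mu_a+(1+\rho')r$. So the answer is valid.

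Write $\theta\to\theta'$ if querying $a_\theta$ deletes $\theta'$. This relation is reflexive because $\rho'>1$. Suppose that none of $\theta_1,\dots,\theta_n$ deletes another, and that $\theta_1$ has the smallest value of $m$. The matrix

$$M_{ik}=\langle x_{a_{\theta_k}},\theta_i\rangle-\mu_{a_{\theta_k}}$$

has rank at most $d+1$, and its off-diagonal entries are at most $r$ in absolute value. For $k\ge2$,

$$M_{kk}\ge m_{\theta_1}-\mu_{a_{\theta_k}}>\rho'r.$$

Removing index $1$ and rescaling rows gives a $\rho'$-star. Hence $n\le N(d+1,\rho')+1$.

By Lemma 2, each query deletes in expectation at least a fraction $\beta=1/(2N(d+1,\rho')+2)$ of the survivors. The probability of needing more than $k$ iterations is at most $\min\{1,|\Theta|(1-\beta)^k\}$. The expected number of queries is therefore at most $d+1+(1+\log|\Theta|)/\beta$. Finally, Lemma 3 gives $N(d+1,\rho')\le(16\rho/\delta)N(d,(1-\delta)\rho)$. ∎

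### A.5 Proof of Theorem 5

**A core set.** Index state–action pairs by $z$. On the span of the features, use the norm $\|u\|=\max_z|\langle x_z,u\rangle|$. Take a $1/(2\rho)$-net of its unit sphere with at most $(1+4\rho)^d$ points. For each net point $u$, choose $z_u$ with $|\langle x_{z_u},u\rangle|=1$.

Write $u\to u'$ if $|\langle x_{z_u},u'\rangle|>1/\rho$. This relation is reflexive, and a subset in which no point points to another gives a $\rho$-star after sign changes. By Lemma 2, every nonempty set of net points has an element that points to at least a fraction $1/(2N(d,\rho))$ of the set. Choosing such elements greedily covers the net with at most $1+2dN(d,\rho)\log(1+4\rho)$ pairs $z_u$. This set $\mathcal C$ of pairs satisfies

$$\|u\|\le2\rho\max_{z\in\mathcal C}|\langle x_z,u\rangle|\qquad\text{for all }u.$$

**Upper bound.** Given a policy $\pi$, estimate its action values $q^\pi$ on $\mathcal C$ to accuracy $\varepsilon$ by truncated rollouts. Fit a linear function that minimizes the maximum residual on $\mathcal C$. This residual is at most $2\varepsilon$, so the fit is within $4\varepsilon$ of the linear approximant of $q^\pi$ on $\mathcal C$. After clipping to $[0,H]$, it is within $8\rho\varepsilon+\varepsilon\le9\rho\varepsilon$ of $q^\pi$ everywhere.

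Following Even-Dar et al. (2009), run exponential weights at every state on these estimates, producing policies $\pi_1,\dots,\pi_n$. The average regret at each state is at most $H\sqrt{(\log A)/n}$, which is at most $\varepsilon$ for $n=1+\lceil H^2\varepsilon^{-2}\log A\rceil$. The performance difference identity (Kakade & Langford, 2002) states that

$$V^\star(s)-V^{\pi_k}(s)=H\,\mathbb E_{s'\sim\nu_s}\big\langle q^{\pi_k}(s',\cdot),\ \pi^\star(\cdot|s')-\pi_k(\cdot|s')\big\rangle,$$

where $\nu_s$ is the normalized discounted occupancy of an optimal policy $\pi^\star$ started at $s$. The average over $k$ is thus at most $H(18\rho\varepsilon+\varepsilon)$.

By Hoeffding's inequality, $|\mathcal C|\cdot\mathrm{poly}(H,1/\varepsilon,\log A,\log|\mathcal C|)$ calls make all estimates accurate with probability at least $1-\varepsilon$. Proposition 1(a) and $\rho\le1/\varepsilon$ show that this is within the stated budget. A uniformly random iterate has expected suboptimality at most $20\rho\varepsilon H$.

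**Lower bound.** Use one state and $N=N(d-1,\rho)$ actions, with features $(x_a,1)$ from a star. A uniformly random action $i$ has reward $\Delta=(1+\rho)\varepsilon$, and the others have reward zero. Then $q^\pi(a)=\Delta\,\mathbb I(a=i)+\gamma V^\pi$, which is within $\varepsilon$ of a linear function by (1).

Couple the planner with its run on all-zero rewards. That run queries $i$ with probability at most $1/2-1/N$, and its output puts expected mass $1/N$ on $i$. Hence the actual output puts expected mass at most $1/2$ on $i$, and its expected suboptimality is at least $\Delta H/2$. ∎

## B. Technical Lemmas

**Lemma 1 (Bounded coordinates).** A finite set of vectors contains a basis of its span in which all the vectors have coordinates in $[-1,1]$. Consequently, a matrix of rank at most $d$ with entries in $[-1,1]$ can be written as $M_{ij}=\langle\theta_i,x_j\rangle$ with $\theta_i,x_j\in[-1,1]^d$.

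*Proof.* Choose a basis of maximum volume and apply Cramer's rule. For the second claim, apply this to the columns of $M$. Let $x_j$ be the coordinates of column $j$, and let $\theta_i$ be row $i$ restricted to the basis columns. Pad with zeros if necessary. ∎

**Lemma 2 (Weighted Turán bound).** Let $\to$ be a reflexive relation on a finite set with nonnegative weights $w$ of total $p$. Suppose that every subset in which no element points to a different element has size at most $N$. Then $\sum_{h\to k}w_hw_k\ge p^2/(2N)$.

*Proof.* Join two distinct elements if either points to the other, and let $E$ be the adjacency matrix. This graph has independence number at most $N$. The theorem of Motzkin & Straus (1965) states that $w^\top(I+E)w\ge p^2/N$ for such a graph. The left side is at most $2\sum_{h\to k}w_hw_k$. ∎

**Lemma 3 (Removing a dimension).** For $n\ge1$, $\rho>1$ and $\delta\in(0,1)$,

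$$N(n+1,\rho)\le(8\rho/\delta)\,N\big(n,(1-\delta)\rho\big).$$

*Proof.* Factor a largest $\rho$-star of rank at most $n+1$ by Lemma 1, and let $m=\lceil2\pi\rho/\delta\rceil\le8\rho/\delta$. View the first two coordinates of each $x_j$ as a planar vector. At least a $1/m$ fraction of these vectors lie within angle $\pi/(2m)$ of a common line through the origin.

Keep these indices and project their planar parts onto the line. The resulting matrix has rank at most $n$. The planar parts of $\theta_i$ and $x_j$ have length at most $\sqrt2$, so each entry changes by at most $\pi/m\le\delta/(2\rho)$. After rescaling rows, the matrix is a star with ratio at least $\rho\frac{1-\delta/2}{1+\delta/2}\ge(1-\delta)\rho$. ∎

**Proof of Proposition 1.**

(a) The columns of a star lie in the $\ell_\infty$ unit ball of a space of dimension at most $d$, and they are $(1-1/\rho)$-separated. A volume comparison gives the upper bound.

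For the lower bound, take a maximal set of Euclidean unit vectors whose pairwise inner products are at most $1/\rho$ in absolute value. Their Gram matrix is a $\rho$-star, and the double caps $\{u:|\langle u,x\rangle|>1/\rho\}$ around them cover the sphere. For a uniform unit vector $u$, the variable $1-u_1^2$ has density proportional to $s^{(d-3)/2}(1-s)^{-1/2}$. The second factor is increasing, so each double cap has measure at most $(1-\rho^{-2})^{(d-1)/2}$.

(b) We follow Alon (2009). Let $k=\lceil16d/\rho^2\rceil$. The entrywise $k$-th power of a star of order $N$ has rank

$$R\le\binom{d+k}{k}\le\big(e(1+d/k)\big)^k\le(e\rho^2/8)^k\le\rho^{2k}/2.$$

Comparing its trace with its Frobenius norm gives $N^2\le R(N+N^2\rho^{-2k})$. Hence $N\le2R\le\rho^{2k}$.

(c) Choose a prime $q\in(d/4,d/2]$ and let $k=\lfloor\sqrt q/\rho\rfloor+1<q$. There are $q^k$ polynomials $f$ over $\mathbb F_q$ with degree at most $k$ and zero constant term. Map each to the unit vector $q^{-1/2}(e^{2\pi if(z)/q})_{z\in\mathbb F_q}$ in $\mathbb C^q\cong\mathbb R^{2q}$.

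Weil (1948) proved that $|\sum_ze^{2\pi if(z)/q}|\le(\deg f-1)\sqrt q$ whenever $1\le\deg f<q$. Applied to differences of our polynomials, this bounds all pairwise inner products by $(k-1)/\sqrt q\le1/\rho$. Thus $N(d,\rho)\ge q^k\ge(d/4)^{\sqrt d/(2\rho)}$. ∎
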